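# Sobolev Gradient Methods for Optimal Transport: Lower Bounds and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Zhou, Zhu and Chen proved that Sobolev gradient ascent (SGA) reaches dual gap $MR/\sqrt T$ in $T$ steps, where $M$ bounds the gradients along the trajectory and $R$ is the initial distance to a maximizer. We study how far this guarantee can be improved on $[0,1]^d$. We consider deterministic methods that start at zero and combine past $\dot{\mathbb H}^1$-gradients, with coefficients computed from objective values and gradient inner products.

For source densities at most $K$, where $K\ge5$, and bounded target densities with no prescribed bound, the minimax dual gap has order $\min\{1,K^{1/2-1/d}T^{-1/d}\}$ in every dimension $d\ge3$. Plain SGA attains it without any hypothesis on its trajectory. In the plane the exponent is $1/2$, and our bounds differ by at most a factor of order $\sqrt{\log T}$.

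For nonnegative coefficients with suitably bounded sums, the bound $MR/\sqrt T$ is tight in every dimension $d\ge2$. For prescribed coefficients of this kind, it is also tight for barycenters of sufficiently many inputs. Finally, no method that stays in the span of its gradients can approximate the barycenter of two small balls in a number of steps independent of their radius.

## 1 Introduction

Optimal transport (OT) is widely used to compare and average images, shapes and other distributional data. The average of $\mu_1,\dots,\mu_m$, with positive weights $\alpha_i$ summing to one, is the Wasserstein barycenter of Agueh and Carlier (2011). It minimizes
$$\mathcal B(\nu)=\sum_{i=1}^m\frac{\alpha_i}{2}W_2^2(\mu_i,\nu).$$
In low dimension, some of the fastest unregularized solvers for both tasks run gradient ascent on a dual functional in the Sobolev space $\dot{\mathbb H}^1$. Each step needs only $c$-transforms, pushforwards and Poisson solves. This paper asks *how many steps are necessary*.

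Kim et al. (2026) showed that such solvers need not restore $c$-concavity after each step. Their SGA algorithm satisfies
$$\text{best dual gap after } T \text{ steps}\ \le\ MR/\sqrt T \tag{1}$$
for a suitable constant step size, provided that the iterates are continuous. Two questions remain. First, transport duals are very special concave functionals, so momentum or a quasi-Newton rule might improve the exponent. Second, $M$ depends on the trajectory, so (1) does not say what rate can be guaranteed from the data.

### 1.1 Literature review

The $\dot{\mathbb H}^1$ approach is due to Jacobs and Léger (2020), whose ascent estimate assumes two-sided Hessian bounds on the iterates. Kim et al. (2025) used it in a primal-dual barycenter method. The closest work to ours is Kim et al. (2026), whose Theorems 1 and 6 give (1) for two marginals and for barycenters. Ganedi and Kouhkouh (2026) point out that the required gradient bound does not follow from absolute continuity. They mollify the ascent direction, restore $c$-concavity, and obtain rates for the continuous-time limit when both densities are bounded.

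Resisting oracles go back to Nemirovski and Yudin (1983); see also Nesterov (2004). The classical hard objectives are not transport duals, so they give no lower bound here. The NP-hardness result of Altschuler and Boix-Adserà (2022) concerns growing dimension. We know of no earlier oracle lower bound for Sobolev methods on the Kantorovich dual in fixed dimension.

When the target is a point mass, SGA formally becomes a greedy selection of points by their Green energy. The rate $T^{-1/d}$ is familiar for the distribution of such points (Brown and Steinerberger, 2020; Steinerberger, 2021). Our upper bound borrows from that literature the idea of heat smoothing with a one-sided error estimate, found earlier in García-Zelada (2019). Here the idea is applied to the dual gap for a general target.

### 1.2 Contribution and limitation

Our main result is a lower bound for adaptive Sobolev methods (Theorem 3). For $d\ge3$ it is matched by SGA, in both $T$ and the source density bound $K$ (Theorem 5). Reaching a small gap $\epsilon$ therefore takes $\Theta(K^{d/2-1}\epsilon^{-d})$ steps in the worst case. In three dimensions the best uniform rate is $T^{-1/3}$, and momentum, line search and quasi-Newton rules do not improve it.

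The same construction shows that (1) is tight for the nonnegative coefficient rules specified in Corollary 6 and Theorem 8. For $d\ge3$, a stronger Sobolev metric beats the $T^{-1/d}$ barrier (Proposition 7). For barycenters of sufficiently concentrated inputs, all methods that stay in the span of their gradients stall (Theorem 9).

All results concern the continuum problem on a cube, with zero initialization. The hard marginals become more concentrated as $T$ grows, so we claim no lower bound when all densities obey one fixed bound. Theorem 3 does not cover randomization, double $c$-transforms, back-and-forth steps or pointwise AdaGrad. For $d=2$ and fixed $K$, a factor $\sqrt{\log T}$ remains open.

### 1.3 Notations

Throughout, $\Omega=[0,1]^d$ with $d\ge2$, and $c(x,y)=|x-y|^2/2$. The constants $C,C_1,\gamma_0,\gamma_1$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$. Measures are identified with their densities, and unmarked integrals are over $\Omega$. Balls $B(x,r)$ are closed. For finite $P\subset\Omega$, let $P^\sigma=\{x\in\Omega:\operatorname{dist}(x,P)\le\sigma\}$. We set
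$$\Lambda(K)=\log K\quad(d=2),\qquad \Lambda(K)=K^{1-2/d}\quad(d\ge3).$$

Neumann conditions are handled by reflection. The map $\Pi:\mathbb R^d\to\Omega$, $\Pi(x)_i=\operatorname{dist}(x_i,2\mathbb Z)$, is 1-Lipschitz and fixes $\Omega$. We identify $f$ with its periodic extension $f\circ\Pi$, so integration by parts produces no boundary terms. Laplacians are taken in the sense of distributions on $\mathbb R^d$, and "off $E$" means outside $\Pi^{-1}(E)$.

Let $\mathcal X=\{f\in C(\Omega):\Delta f\in L^\infty\}$. Its elements lie in $W^{2,p}_{\rm loc}$ for all $p<\infty$. The operator $G=(-\Delta)^{-1}$ maps bounded mean-zero functions to mean-zero elements of $\mathcal X$. We write $\langle f,g\rangle=\int\nabla f\cdot\nabla g$ and $\|f\|=\langle f,f\rangle^{1/2}$. Finally, $\hat f(k)$, $k\in\mathbb N_0^d$, are the coefficients in the orthonormal cosine basis, on which $-\Delta$ has eigenvalues $\pi^2|k|^2$.

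## 2 Preliminary: Sobolev first-order methods

For continuous $f$, put
$$f^c(y)=\min_{x\in\Omega}\{c(x,y)-f(x)\},$$
and let $\Gamma_f(y)$ be the set of minimizers. Since $\Pi$ is 1-Lipschitz, these points also minimize over $\mathbb R^d$. The function $f^c$ is $\sqrt d$-Lipschitz, and $\Gamma_f(y)=\{y-\nabla f^c(y)\}$ for almost every $y$. For a probability density $\nu$, write $\rho_f^\nu=(\mathrm{id}-\nabla f^c)_\#\nu$.

The Kantorovich dual functional and its gap are
$$\mathcal I(f)=\int f\,d\mu+\int f^c\,d\nu,\qquad \operatorname{gap}(f)=\max\mathcal I-\mathcal I(f).$$
A maximizer $\tilde f$ can be chosen $c$-concave, that is, equal to a $c$-transform (Santambrogio, 2015, Chapter 1). Then $\|\tilde f\|\le\sqrt d$. Using the point of $\Gamma_f(y)$ as a competitor in the definition of $h^c(y)$ gives
$$\mathcal I(h)-\mathcal I(f)\le\int(h-f)\,d(\mu-\rho_f^\nu). \tag{2}$$
The Sobolev gradient is $\boldsymbol\nabla\mathcal I(f)=G(\mu-\rho^\nu_f)$, and SGA is the iteration $f^{(t+1)}=f^{(t)}+\eta_t\boldsymbol\nabla\mathcal I(f^{(t)})$.

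We work with the following class of pairs of probability densities:
$$\mathcal C_K=\{(\mu,\nu):\ \|\mu\|_\infty\le K,\ \|\nu\|_\infty<\infty\}.$$
The classical Alexandrov–Bakelman–Pucci argument shows that the gradients exist on this class.

**Lemma 1** (Density of the pushforward). *If $f\in\mathcal X$ and $-\Delta f\le A$ for a constant $A\ge0$, then $\|\rho_f^\nu\|_\infty\le(1+A/d)^d\|\nu\|_\infty$.*

**Definition 2.** A *Sobolev first-order method* produces $f^{(0)}=0$ and
$$f^{(t)}=\sum_{s<t}\eta_{t,s}\,g^{(s)},\qquad g^{(s)}=G(\mu-\rho^{(s)}),\qquad\rho^{(s)}=\rho^\nu_{f^{(s)}}. \tag{3}$$
The real coefficients $\eta_{t,s}$ are arbitrary deterministic functions of $d,K,T$ and the record
$$\mathcal R_t=\big(\mathcal I(f^{(s)}),\ \langle g^{(s)},g^{(u)}\rangle,\ \rho^{(s)}\big)_{s,u<t}.$$
The method is *positive* if its coefficients are always nonnegative.

By Lemma 1 and induction, all iterates lie in $\mathcal X$ when $(\mu,\nu)\in\mathcal C_K$. Positive methods include SGA, iterate averaging, and heavy-ball or Nesterov momentum. General methods include conjugate gradients and L-BFGS in the $\dot{\mathbb H}^1$ inner product. Line search is allowed, with each trial point counted as an iterate.

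**Issues.** An adversary cannot modify $\mathcal I$ freely, because it must remain a transport dual. Moreover, a change of $\mu$ changes every past gradient. We will use perturbations $\Delta b$ of $\mu$ whose effect on the earlier record passes through a single scalar, which can be held fixed.

## 3 Minimax rate for two marginals

**Theorem 3** (Main theorem: lower bound). *Let $d\ge2$, $K\ge5$ and $T\ge1$. For every Sobolev first-order method there are $C^\infty$ densities $(\mu,\nu)\in\mathcal C_K$, with $\mu>0$, such that*
$$\min_{0\le t\le T}\operatorname{gap}(f^{(t)})\ \gtrsim\ \min\big\{1,\ \Lambda(K)^{1/2}\,T^{-1/d}\big\}.$$
*If the method is positive, one can also require $\|\nu\|_\infty\le(KT)^C$.*

**Remark 4.** The proof turns on the total step $S=\sum_s\eta_{t,s}$. The adversary confines all pushforwards to $T$ small balls, outside which $-\Delta f^{(t)}=S\mu$. A region where $\mu\asymp\varepsilon$ then contributes a gap of order $\varepsilon$ unless $S>1/\varepsilon$. On the other hand, the peaks of $\mu$ that no ball has reached contribute a gap of order $S\Lambda(K)T^{-2/d}$. No choice of $S$ avoids both losses.

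The simplest positive method attains this rate, up to a logarithm when $d=2$.

**Theorem 5** (Unconditional rate for SGA). *Let $d\ge2$, $K\ge5$, $T\ge1$ and $(\mu,\nu)\in\mathcal C_K$. SGA with $f^{(0)}=0$ and constant step size $\eta=(T\Lambda(KT))^{-1/2}$ satisfies*
$$\min_{0\le t<T}\operatorname{gap}(f^{(t)})\ \lesssim\ \min\big\{1,\ \sqrt{\Lambda(KT)/T}\big\}.$$

Neither the step size nor the bound depends on $\nu$. For $d\ge3$ we have $\Lambda(KT)/T=\Lambda(K)T^{-2/d}$, and therefore
$$\inf_{\text{methods}}\ \sup_{(\mu,\nu)\in\mathcal C_K}\ \min_{t\le T}\operatorname{gap}(f^{(t)})\ \asymp\ \min\{1,K^{1/2-1/d}T^{-1/d}\}.$$
For $d=2$ the lower and upper bounds are $\sqrt{\log K/T}$ and $\sqrt{\log(KT)/T}$, truncated at one. They have the same order when $K\ge T$. The slower rates for $d\ge3$ are compatible with (1), because $M$ is not uniformly bounded on $\mathcal C_K$.

In the planar construction $M$ can be controlled, which shows that (1) is tight.

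**Corollary 6** (Tightness of the two-marginal bound). *Let $d\ge2$ and $\max\{5,T\}\le K\le e^T$. For every positive method with $\sum_s\eta_{t,s}\le K$ for all $t$, there are smooth $(\mu,\nu)\in\mathcal C_K$ such that $M:=\max_{t\le T}\|g^{(t)}\|\lesssim\sqrt{\log K}$ and*
$$\min_{t\le T}\operatorname{gap}(f^{(t)})\ \gtrsim\ \sqrt{\frac{\log K}{T}}\ \gtrsim\ \frac{MR}{\sqrt T},$$
*where $R=\|\tilde f\|$ for any $c$-concave maximizer $\tilde f$.*

The next result shows that the barrier in Theorem 3 depends on the choice of $\dot{\mathbb H}^1$. As Ganedi and Kouhkouh (2026) observe, for $d\ge3$ no space $H^q$ with $q>d/2$ contains all $c$-concave functions. We therefore compare the iterates with a smoothed maximizer, a device used for other infinite-dimensional problems by Chizat (2021), among others.

**Proposition 7** (A faster geometry). *Let $d\ge3$, $T\ge3$ and $(\mu,\nu)\in\mathcal C_K$. Set $q=d/2+1/\log T$ and $\eta=T^{-2/(d+1)}$. The iteration*
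$$f^{(0)}=0,\qquad f^{(t+1)}=f^{(t)}+\eta(-\Delta)^{-q}(\mu-\rho^\nu_{f^{(t)}})$$
*satisfies $\min_{t<T}\operatorname{gap}(f^{(t)})\lesssim(K+\log T)\,T^{-2/(d+1)}$.*

For $d=3$ and fixed $K$, changing the Fourier multiplier thus improves the worst-case rate from $T^{-1/3}$ to $O(T^{-1/2}\log T)$.

## 4 Lower bounds for Wasserstein barycenter computation

For $\mathbf f=(f_1,\dots,f_{m-1})$, put $f_m=-\sum_{i<m}\alpha_if_i/\alpha_m$. The dual functional of Kim et al. (2026) and its gradient are
$$\mathcal D(\mathbf f)=\sum_{i=1}^m\alpha_i\int f_i^c\,d\mu_i,\qquad \boldsymbol\nabla_{f_i}\mathcal D(\mathbf f)=\alpha_i\,G\big(\rho^{\mu_m}_{f_m}-\rho^{\mu_i}_{f_i}\big).$$
The functional is concave, $\mathcal D(0)=0$, and $\max\mathcal D=\min\mathcal B$. Tuples carry the norm $\|\mathbf f\|^2=\sum_{i<m}\|f_i\|^2$.

**Theorem 8** (Tightness of the barycenter bound). *Let $d\ge2$ and $\max\{5,T\}\le K\le e^T$. Fix numbers $\eta_{t,s}\ge0$ with $\sum_s\eta_{t,s}\le K$ for all $t$. There are smooth densities $\mu,\nu$ with the following property for all sufficiently large $m$. With equal weights, $\mu_1=\dots=\mu_{m-1}=\mu$ and $\mu_m=\nu$, the iterates $\mathbf f^{(t)}=\sum_{s<t}\eta_{t,s}\boldsymbol\nabla\mathcal D(\mathbf f^{(s)})$ satisfy*
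$$\max\mathcal D-\max_{t\le T}\mathcal D(\mathbf f^{(t)})\ \gtrsim\ \frac1m\sqrt{\frac{\log K}T}\ \gtrsim\ \frac{MR}{\sqrt T}.$$
*Here $M=\max_{t\le T}\|\boldsymbol\nabla\mathcal D(\mathbf f^{(t)})\|$, and $R$ is the infimum of the norms of maximizers with $c$-concave components $f_1,\dots,f_{m-1}$.*

When every input is concentrated, there is a stronger obstruction. It holds even if the coefficients are chosen with full knowledge of the solution.

**Theorem 9** (Stalling near point clouds). *Let $P\subset\Omega$ be finite, let $T\ge1$, and let $\sigma\in(0,1)$ satisfy $P^\sigma\ne\Omega$. There is $r=r(d,|P|,T,\sigma)>0$ such that the following holds for all $m\ge2$, all weights, and all bounded probability densities $\mu_i$ supported in $P^r$.*

*Suppose that $\mathbf f^{(0)}=0$ and that each component of $\mathbf f^{(t)}$ lies in the span of the functions $\boldsymbol\nabla_{f_j}\mathcal D(\mathbf f^{(s)})$ with $j<m$ and $s<t$. Then, for all $t\le T$ and $i\le m$,*
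$$\mathcal D(\mathbf f^{(t)})\le\sigma^2/8\qquad\text{and}\qquad\operatorname{supp}\rho^{\mu_i}_{f_i^{(t)}}\subset P^\sigma.$$

**Remark 10.** Take equal weights and the uniform distributions on two balls of radius $r$, centered at distinct interior points $p$ and $p'$. The barycenter is uniform on the ball centered at the midpoint, and $\max\mathcal D=|p-p'|^2/8$. For any fixed $T$, as $r\to0$, the best dual value found tends to zero and all candidate barycenters stay near $\{p,p'\}$. This applies to the parallel, sequential and random versions of SGA with any step sizes.

## A Technical Details

### A.1 Technical Lemmas

The first lemma is a quantitative form of the classical removability of points for subharmonic functions that are bounded above. It lets us handle coefficients of either sign.

**Lemma 11** (Filling small holes). *Given $n\ge1$, $\sigma'\in(0,1)$ and $\kappa>0$, there is $\sigma\in(0,\sigma'/2]$ with the following property. Let $|P|\le n$, let $F\ge0$ be bounded, and let $f$ be continuous with $-\Delta f\le F$ off $P^\sigma$. Then there is a continuous $\bar f$ such that*
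$$-\Delta\bar f\le F+\kappa\ \text{ everywhere},\qquad \bar f^c\ge f^c,\qquad \bar f\ge f\ \text{ off }P^{\sigma'},\qquad\int(f-\bar f)_+\le\kappa.$$

*Proof.* Let $\Phi(u)=u^{2-d}$ if $d\ge3$, and $\Phi(u)=\log(1/u)$ if $d=2$. Fix a smooth radial cutoff $0\le\xi\le1$ that equals one on $B(0,\sigma'/2)$ and is supported in $B(0,\sigma')$. For $\sigma<\sigma'/4$, put
$$\beta_0(x)=\xi(x)\min\{1,\Phi(|x|)/\Phi(\sigma)\},\qquad\beta=d\sum_{p\in\Pi^{-1}(P)}\beta_0(\cdot-p).$$
The function $\beta_0$ is superharmonic on $\{|x|<\sigma'/2\}$. On $\{|x|>\sigma'/4\}$ it is a fixed smooth function divided by $\Phi(\sigma)$. Hence $\Delta\beta_0\le o(1)$ uniformly and $\int_{\mathbb R^d}\beta_0=o(1)$ as $\sigma\to0$.

The sum $\beta$ is invariant under the reflections, and at most $Cn$ of its terms are nonzero on a given unit ball. For small $\sigma$, uniformly in $P$, we therefore have $\Delta\beta\le\kappa$ and $\int\beta\le\kappa$. Also $\beta\ge d$ on $P^\sigma$, and $\beta=0$ off $P^{\sigma'}$. Define
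$$\bar f=\max\{f-\beta,\ \max f-d/2\}.$$

Near $P^\sigma$ this function is constant. Off $P^\sigma$ it is the maximum of two functions satisfying $-\Delta u\le F+\kappa$, and maxima preserve this inequality. This proves the first property. The last two follow from $\bar f\ge f-\beta$.

Finally, $\bar f\le\max\{f,\max f-d/2\}$, so $\bar f^c\ge\min\{f^c,d/2-\max f\}$. This minimum equals $f^c$ because $c\le d/2$ on $\Omega\times\Omega$. ∎

**Lemma 12** (Confinement). *There is $\gamma_0>0$ such that, given $n\ge1$ and $\sigma'\in(0,1)$, some $\sigma\in(0,\sigma'/2]$ has the following property. Let $|P|\le n$, with $P=\emptyset$ allowed. Let $f$ be continuous with $-\Delta f\le\gamma_0\sigma'^{\,d+2}$ off $P^\sigma$. Then*
$$f(x)+f^c(y)\le\sigma'^2/8\qquad(x\in\Omega\setminus P^{\sigma'},\ y\in\Omega). \tag{4}$$
*Consequently $\Gamma_f(y)\subset P^{\sigma'}\cup B(y,\sigma'/2)$.*

*Proof.* Apply Lemma 11 with $F=\kappa=\gamma_0\sigma'^{\,d+2}$. The function $u=\max\bar f-\bar f$ is nonnegative, vanishes at some $x_0\in\Omega$, and satisfies $\Delta u\le2\kappa$. Thus $u-\kappa|\cdot-x_0|^2/d$ is superharmonic. The mean value inequality on $B(x_0,\sqrt d)\supset\Omega$ gives $\int u\lesssim\kappa$.

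The set $B(y,\sigma'/4)\cap\Omega$ has volume $\gtrsim\sigma'^d$. If $\gamma_0$ is small, it therefore contains a point $z$ with $u(z)\le\sigma'^2/16$. For $x\notin P^{\sigma'}$,
$$f^c(y)\le\bar f^c(y)\le c(z,y)-\bar f(z)\le\frac{\sigma'^2}8-\max\bar f\le\frac{\sigma'^2}8-f(x).$$
This is (4). If in addition $x\in\Gamma_f(y)$, the left side of (4) equals $|x-y|^2/2$, which gives the last assertion. ∎

### A.2 Proof of Lemma 1

Let $\Psi=\mathrm{id}-\nabla f$. This continuous map lies in $W^{1,p}_{\rm loc}$ for some $p>d$. Such maps are differentiable almost everywhere and satisfy $|\Psi(E)|\le\int_E|\det D\Psi|$ for Borel sets $E$ (Marcus and Mizel, 1973).

Let $\Gamma=\bigcup_{y\in\Omega}\Gamma_f(y)$, a compact set. A point $x\in\Gamma_f(y)$ minimizes $c(\cdot,y)-f$ over $\mathbb R^d$. Hence $y=\Psi(x)$, and $D\Psi=I-D^2f$ is positive semidefinite almost everywhere on $\Gamma$. Its trace is at most $d+A$, so its determinant is at most $(1+A/d)^d$. For every Borel set $E$,
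$$\rho_f^\nu(E)\le\nu(\Psi(E\cap\Gamma))\le\|\nu\|_\infty(1+A/d)^d|E|.\qquad∎$$

### A.3 Proof of Theorem 3

Write $\varepsilon=\min\{1,\Lambda(K)^{1/2}T^{-1/d}\}$, and let $a$ be the center of $\Omega$.

**Step 1: a reference source.** Set $\ell=1/(8\lceil T^{1/d}\rceil)\asymp T^{-1/d}$. Partition $\Omega\cap\{x_1\ge1/2\}$ into $N$ cubes of side $4\ell$, with centers $z_j$. Then $N(4\ell)^d=1/2$ and $N\ge2T$.

Fix a nonzero smooth radial function $0\le\varphi\le1$ supported in the unit ball. Fix a smooth function $0\le\psi\le1$ that vanishes on $[0,1/4]$ and equals one on $[1/2,1]$. With $\lambda=K^{-1/d}/4$, define
$$\mu_0(x)=\frac\varepsilon4+A_0\,\psi(x_1)+\frac K2\sum_{j=1}^N\varphi\Big(\frac{x-z_j}{\lambda\ell}\Big),$$
where $A_0$ makes the total mass one. The last term has mass $\frac14 16^{-d}\int_{\mathbb R^d}\varphi\le\frac14$. Hence $2/3\le A_0\le2$, and each of the $N$ peaks has mass $\asymp\ell^d$.

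Call a probability density $\mu$ *admissible* if $|\mu-\mu_0|\le\varepsilon/8$. Such a density satisfies
$$\frac{\mu_0}2\le\mu\le K,\qquad \frac\varepsilon8\le\mu\le\frac\varepsilon2\ \text{ on }\{x_1\le\tfrac14\},\qquad\mu\ge\frac23\ \text{ on }\{x_1\ge\tfrac12\}. \tag{5}$$

For continuous $f$, put $w_f=c(\cdot,a)-f-f^c(a)$, which is nonnegative on $\Omega$. Suppose that $\nu$ is supported in $B(a,r)$. Compare $f$ with $h=c(\cdot,a)$, using $h^c(a)=0$ and the Lipschitz bound on $c$-transforms. This gives
$$\operatorname{gap}(f)\ge\mathcal I(h)-\mathcal I(f)\ge\int w_f\,d\mu-2\sqrt d\,r. \tag{6}$$

**Step 2: potentials built from few small balls are inaccurate.** Let $\sigma_*\le\ell/2$ be the radius given by Lemma 11 for $n=T$, $\sigma'=\ell$ and $\kappa=1/(64\pi^2)$.

**Lemma 13.** *Let $\mu$ be admissible, let $|P|\le T$, and let $f\in\mathcal X$ satisfy $-\Delta f=S\mu$ off $P^\sigma$ for some real $S$. Assume either that*

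*(a) $\sigma\le\sigma_*$, or that*

*(b) $\sigma\le\ell/2$ and $-\Delta f\le S\mu$ everywhere.*

*Then $\int w_f\,d\mu\ge\gamma_1\varepsilon$ for a constant $\gamma_1>0$.*

*Proof.* Suppose first that $S\le1/\varepsilon$. In case (a), take $\bar f$ from Lemma 11 with $F=\mu/\varepsilon$. In case (b), take $\bar f=f$. In both cases $-\Delta\bar f\le\mu/\varepsilon+\kappa$, and the right side is at most one on the slab $U=\Omega\cap\{x_1\le1/4\}$.

Let $\zeta(x)=\cos^2(2\pi x_1)\mathbf 1_U(x)$. Its extension is $C^{1,1}$, with $\int\zeta=1/8$, $\int\Delta\zeta=0$ and $|\Delta\zeta|\le8\pi^2\mathbf 1_U$. Two integrations by parts in $x_1$ give $\int c(\cdot,a)\Delta\zeta=-\frac12+\frac18$. Therefore
$$\int w_{\bar f}\,\Delta\zeta=-\frac38-\int\bar f\,\Delta\zeta\le-\frac38+\int\zeta=-\frac14.$$
Since $w_{\bar f}\ge0$, it follows that $\int_Uw_{\bar f}\ge1/(32\pi^2)=2\kappa$. The inequality $\bar f^c\ge f^c$ gives $w_f\ge w_{\bar f}-(f-\bar f)_+$, so $\int_Uw_f\ge\kappa$. By (5), $\int w_f\,d\mu\ge\kappa\varepsilon/8$.

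Now suppose that $S>1/\varepsilon$. A ball of radius at most $\ell/2$ meets at most one of the balls $B(z_j,\ell)$. So at least $N/2$ of these balls avoid $P^\sigma$, and on each of them $\Delta w_f=d+S\mu$.

Fix such a ball, and let $\bar w(u)$ be the mean of $w_f$ on the sphere of radius $u$ about $z_j$. Then $\bar w(0)\ge0$, and the divergence theorem gives
$$\bar w'(u)\ge\frac{S\,\mu(B(z_j,u))}{|\mathbb S^{d-1}|\,u^{d-1}}\qquad(0<u\le\ell).$$
For $u\ge\lambda\ell$ we have $\mu(B(z_j,u))\gtrsim\ell^d$. Hence, for $\ell/2\le u\le\ell$,
$$\bar w(u)\gtrsim S\ell^d\int_{\lambda\ell}^{\ell/2}v^{1-d}\,dv\gtrsim S\ell^2\Lambda(K).$$
The corresponding shells have total volume $\gtrsim1$, and $\mu\ge2/3$ on them. Thus $\int w_f\,d\mu\gtrsim\Lambda(K)T^{-2/d}/\varepsilon\ge\varepsilon$. ∎

**Step 3: parameters of the adversary.** Choose radii $0<\sigma_0<\dots<\sigma_T\le\ell/2$ as follows.

- For a general method, set $\sigma_T=\sigma_*$, and let $\sigma_{t-1}$ be the radius given by Lemma 12 for $n=T$ and $\sigma'=\sigma_t$.
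- For a positive method, set $\sigma_t=(t+1)\ell/(2T+2)$.

In both cases $\sigma_t-\sigma_{t-1}\ge\sigma_0$. For a finite set $P$, convolve the indicator of
$$\{x:\operatorname{dist}(\Pi x,P)>(\sigma_{t-1}+\sigma_t)/2\}$$
with a radial mollifier of radius $\sigma_0/2$. The result $\chi_t[P]$ is smooth, invariant under the reflections, and takes values in $[0,1]$. It vanishes on $P^{\sigma_{t-1}}$, equals one off $P^{\sigma_t}$, and satisfies $|\Delta\chi_t[P]|\le C_1\sigma_0^{-2}$. Set
$$S_*=\frac{\gamma_0\sigma_0^{d+2}}K,\qquad\delta=\frac{\varepsilon\sigma_0^2}{72C_1T},\qquad r=\min\Big\{\frac{\sigma_0}2,\ \frac{S_*\delta}{3\sqrt d},\ \frac{\gamma_1\varepsilon}{4\sqrt d}\Big\}.$$
The target $\nu$ is the probability density proportional to $\varphi((\cdot-a)/r)$. For a positive method, $r\ge(KT)^{-C}$, which gives the asserted bound on $\|\nu\|_\infty$.

The source will have the form $\mu_b=\mu_0+\Delta b$, where $b$ has a smooth extension. It is admissible whenever $|\Delta b|\le\varepsilon/8$. Define
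$$Q(b)=\int b\,(\mu_0+\mu_b).$$

**Step 4: nested families of sources.** Start with $P_0=\{a\}$ and $b_0=0$. For $1\le t<T$, Step 5 will select a point $p_t$, and we then put
$$P_t=P_{t-1}\cup\{p_t\},\qquad b_t=b_{t-1}+\delta\,\chi_t[P_t].$$
For $0\le t<T$, let $E_t=P_t^{\sigma_t}$ and
$$\mathcal A_t=\{b\text{ smooth}:\ b\ge b_t,\ \ b=b_t\text{ on }E_t,\ \ |\Delta b|\le\varepsilon/8,\ \ Q(b)=2T\delta\}.$$
Since $\chi_t[P_t]$ vanishes on $E_{t-1}\subset E_t$, we have $\mathcal A_t\subset\mathcal A_{t-1}$.

Each family is nonempty, however the points are selected. To see this, put $\chi=\chi_{t+1}[P_t]$ and consider $b=b_t+\theta\chi$ for $0\le\theta\le8T\delta$. The first three conditions hold, the third because $|\Delta b|\le9T\delta C_1\sigma_0^{-2}=\varepsilon/8$.

At $\theta=0$ we have $Q(b)\le2\max b_t\le2T\delta$. Next, $|P_t^{\sigma_{t+1}}|\le T\ell^d\le1/64$, so $\int\chi\mu_0\ge\frac23(\frac12-\frac1{64})\ge\frac14$. At $\theta=8T\delta$ this gives $Q(b)\ge\int b\mu_0\ge2T\delta$. By continuity, some $\theta$ gives $Q(b)=2T\delta$.

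**Step 5: the method cannot distinguish the sources in a family.** We prove the following statement by induction on $t<T$.

> The record $\mathcal R_{t+1}$ is the same on all instances $(\mu_b,\nu)$ with $b\in\mathcal A_t$, and $\rho^{(0)},\dots,\rho^{(t)}$ are supported in $E_t$.

We first compute the record on any such instance. Put
$$g_s^\circ=G(\mu_0-\rho^{(s)}),\qquad f^\circ=\sum_{s<t}\eta_{t,s}g_s^\circ,\qquad S=\sum_{s<t}\eta_{t,s}.$$
Up to additive constants, which affect nothing, $g^{(s)}=g_s^\circ-b$ and $f^{(t)}=f^\circ-Sb$. Using $\int g_s^\circ\Delta b=\int b(\rho^{(s)}-\mu_0)$, we obtain
$$\langle g^{(s)},g^{(u)}\rangle=\langle g_s^\circ,g_u^\circ\rangle+\int b\,(\rho^{(s)}+\rho^{(u)})-Q(b), \tag{7}$$
$$\mathcal I(f^{(t)})=\int f^\circ\mu_0+\sum_{s<t}\eta_{t,s}\int b\,\rho^{(s)}-S\,Q(b)+\int(f^\circ-Sb)^c\,d\nu. \tag{8}$$

For $t=0$, the measure $\rho^{(0)}=\nu$ is supported in $E_0$ and $\mathcal I(0)=0$. The statement follows from (7).

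Assume the statement for $t-1$. Then the coefficients $\eta_{t,s}$, and hence $f^\circ$ and $S$, are the same for all $b\in\mathcal A_{t-1}$. Select
$$p_t\in\Gamma_{f^\circ-Sb_{t-1}}(a).$$
We claim that, for every $b\in\mathcal A_t$, the function $f=f^\circ-Sb$ satisfies
$$\Gamma_f(y)\subset E_t\qquad\text{for all }y\in B(a,r). \tag{9}$$

*Case $S\ge S_*$.* We have $b(p_t)=b_{t-1}(p_t)$, while $b\ge b_{t-1}+\delta$ off $E_t$. By the choice of $p_t$, every $x\in\Omega\setminus E_t$ satisfies
$$c(x,a)-f(x)\ge c(p_t,a)-f(p_t)+S_*\delta.$$
Replacing $a$ by $y$ changes each side by at most $\sqrt d\,r$. Since $2\sqrt d\,r<S_*\delta$, the point $x$ is not a minimizer for $y$.

*Case $S<S_*$.* By (3),
$$-\Delta f=S\mu_b-\sum_{s<t}\eta_{t,s}\rho^{(s)}. \tag{10}$$
Off $E_{t-1}$, the right side is at most $S_*K\le\gamma_0\sigma_t^{d+2}$. For a general method, apply Lemma 12 with $P=P_{t-1}$ and $\sigma'=\sigma_t$. For a positive method the inequality holds everywhere, so apply the lemma with $P=\emptyset$. Either way,
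$$\Gamma_f(y)\subset P_{t-1}^{\sigma_t}\cup B(y,\sigma_t/2)\subset E_t,$$
because $a\in P_t$ and $r\le\sigma_t/2$. This proves (9).

All members of $\mathcal A_t$ agree on $E_t$. By (9), for $y\in B(a,r)$, neither $\Gamma_f(y)$ nor $f^c(y)$ depends on $b\in\mathcal A_t$. So $\rho^{(t)}$ is independent of $b$ and is supported in $E_t$. Since $Q$ is constant on $\mathcal A_t$, the quantities (7) and (8) are independent of $b$ as well. This completes the induction.

**Step 6: conclusion.** Choose $b\in\mathcal A_{T-1}$ and set $\mu=\mu_b$. This density is smooth and admissible. Identity (10) holds for every iterate $f^{(t)}$ with $t\le T$, and all pushforwards appearing in it are supported in $E_{T-1}$.

Lemma 13 therefore applies with $P=P_{T-1}$ and $\sigma=\sigma_{T-1}$, through (a) for a general method and through (b) for a positive one. By (6) and the choice of $r$, we get $\operatorname{gap}(f^{(t)})\ge\gamma_1\varepsilon/2$ for all $t\le T$. ∎

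### A.4 Proof of Theorem 5

Let $H_\tau=e^{\tau\Delta}$, which acts by Gaussian convolution on the extension. It is symmetric on $L^2(\Omega)$, preserves positivity and constants, and contracts $\|\cdot\|$. Put $v_t=\mu-\rho^{(t)}$, $S=\eta T$ and $\tau=(KT)^{-2/d}$. By (2),
$$\operatorname{gap}(f^{(t)})\le\int H_\tau(\tilde f-f^{(t)})\,v_t+\int(\tilde f-H_\tau\tilde f)\,v_t+\int(H_\tau f^{(t)}-f^{(t)})\,v_t. \tag{11}$$
The second term is $\lesssim\sqrt\tau$, because $\tilde f$ is $\sqrt d$-Lipschitz and $\|v_t\|_1\le2$.

For the third term, write $H_\tau f^{(t)}-f^{(t)}=-\eta\sum_{s<t}\int_0^\tau H_uv_s\,du$. Discarding two nonpositive terms gives
$$-\int v_t\,H_uv_s\le\int\rho^{(s)}H_u\mu+\int\rho^{(t)}H_u\mu\le2K.$$
So the third term is at most $2SK\tau$.

For the first term, let $e_t=H_{\tau/2}(\tilde f-f^{(t)})$. Then $e_{t+1}=e_t-\eta H_{\tau/2}g^{(t)}$, and the term equals
$$\langle e_t,H_{\tau/2}g^{(t)}\rangle=\frac{\|e_t\|^2-\|e_{t+1}\|^2}{2\eta}+\frac\eta2\|H_{\tau/2}g^{(t)}\|^2.$$
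Since $|\hat v_t(k)|\lesssim1$,
$$\|H_{\tau/2}g^{(t)}\|^2\lesssim\sum_{k\ne0}|k|^{-2}e^{-\pi^2|k|^2\tau}\lesssim\Lambda(\tau^{-d/2})=\Lambda(KT).$$

Set $\bar\varepsilon=\sqrt{\Lambda(KT)/T}$. Then $S=1/\bar\varepsilon$ and $\tau\le K\tau\le\bar\varepsilon^2$. Averaging (11) and using $\|e_0\|^2\le d$, we get
$$\frac1T\sum_{t<T}\operatorname{gap}(f^{(t)})\lesssim\frac1S+S\bar\varepsilon^2+\sqrt\tau+SK\tau\lesssim\bar\varepsilon.$$
Finally, $\operatorname{gap}(f^{(0)})=W_2^2(\mu,\nu)/2\le d/2$. ∎

### A.5 Proof of Corollary 6

Let $d=2$, and take the instance that Theorem 3 provides for the positive method. Since $\log K\le T$, its gap is $\gtrsim\sqrt{\log K/T}$. Since $T\le K$, we have $\|\nu\|_\infty\le K^C$.

By (10), $-\Delta f^{(t)}\le K^2$. Lemma 1 then shows that $v_t=\mu-\rho^{(t)}$ satisfies $\|v_t\|_\infty\le L:=K^C$, after enlarging $C$. Splitting the cosine series at $|k|=L$ gives
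$$\|g^{(t)}\|^2\lesssim\sum_{0<|k|\le L}|k|^{-2}+L^{-2}\|v_t\|_2^2\lesssim\log K.$$
Together with $R\le\sqrt d$, this proves the planar case.

For $d\ge3$, restrict the method to densities that depend only on $(x_1,x_2)$. If $f$ depends only on these variables, the points of $\Gamma_f(y)$ share their remaining coordinates with $y$. By induction, the iterates, values and gradient norms are those of a positive planar method. The optimal value is at least the planar one, so the planar example applies. ∎

### A.6 Proof of Proposition 7

Put $u_\tau=H_\tau\tilde f$, and write $\|f\|_{\dot{\mathbb H}^q}^2=\sum_{k\ne0}(\pi|k|)^{2q}\hat f(k)^2$.

The extension of $\tilde f$ is an infimum of functions of the form $c(\cdot,y)+\text{const}$ with $y\in\mathbb R^d$. Hence $\Delta u_\tau\le d$. Since $\Delta u_\tau$ has mean zero, $\|\Delta u_\tau\|_1\le2d$. Integrating in $\tau$ gives $u_\tau\le\tilde f+d\tau$ and $\|u_\tau-\tilde f\|_1\le2d\tau$. The first of these implies $u_\tau^c\ge\tilde f^c-d\tau$, so $\operatorname{gap}(u_\tau)\lesssim K\tau$.

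The Lipschitz bound on $\tilde f$ gives $\|\Delta u_\tau\|_\infty\lesssim\tau^{-1/2}$. With the $L^1$ bound, this yields $\|\Delta u_\tau\|_2^2\lesssim\tau^{-1/2}$. Taking $\tau=4^{-j}$, we find
$$\sum_{2^j\le|k|<2^{j+1}}\hat{\tilde f}(k)^2\lesssim2^{-3j}.$$
Now fix $\tau=\eta=T^{-2/(d+1)}$. Since $2q>3$ and $\tau^{-1/\log T}\le e$,
$$\|u_\tau\|_{\dot{\mathbb H}^q}^2\lesssim\sum_{j\ge0}2^{(2q-3)j}e^{-4^j\tau}\lesssim\tau^{-(d-3)/2}\log T.$$

Let $v$ be a difference of probability measures. The cosine series of $(-\Delta)^{-q}v$ converges absolutely, so all iterates are continuous. Moreover, $\|(-\Delta)^{-q}v\|_{\dot{\mathbb H}^q}^2\lesssim\sum_{k\ne0}|k|^{-2q}\lesssim\log T$.

Apply (2) with $h=u_\tau$, and telescope $\|u_\tau-f^{(t)}\|^2_{\dot{\mathbb H}^q}$ as in Section A.4. We obtain
$$\frac1T\sum_{t<T}\operatorname{gap}(f^{(t)})\lesssim K\tau+\frac{\tau^{-(d-3)/2}\log T}{\eta T}+\eta\log T\lesssim(K+\log T)\,\tau,$$
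where the last step uses $T=\tau^{-(d+1)/2}$. ∎

### A.7 Proof of Theorem 8

Take $(\mu,\nu)$ from Corollary 6 for the given coefficients, and let $f^{(t)},g^{(t)},\rho^{(t)}$ denote the two-marginal trajectory. We show that the barycenter trajectory converges to it as $m\to\infty$.

By symmetry, $f_i^{(t)}=-h_m^{(t)}/(m-1)$ for all $i<m$, where $h_m^{(t)}$ denotes the $m$-th potential. The iteration becomes
$$h_m^{(t)}=\frac{m-1}m\sum_{s<t}\eta_{t,s}\,Gv_m^{(s)},\qquad v_m^{(s)}=\rho^\mu_{-h_m^{(s)}/(m-1)}-\rho^\nu_{h_m^{(s)}}.$$
On a symmetric tuple with $m$-th potential $h$, the value of $m\mathcal D$ is
$$\mathcal J_m(h)=\int\min_{x\in\Omega}\{(m-1)c(x,y)+h(x)\}\,d\mu(y)+\int h^c\,d\nu.$$
If $h_m\to f$ uniformly and $f$ is continuous, then $\mathcal J_m(h_m)\to\mathcal I(f)$.

We prove by induction on $t$ that $h_m^{(t)}\to f^{(t)}$ uniformly and that $\|\Delta h_m^{(t)}\|_\infty$ is bounded in $m$. This is clear for $t=0$. Assume it up to time $t$. By Lemma 1, $v_m^{(t)}$ is bounded in $L^\infty$.

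Under uniform convergence of objectives, minimizers converge whenever the limiting minimizer is unique. Dominated convergence therefore gives $v_m^{(t)}\rightharpoonup\mu-\rho^{(t)}$. By the compact embedding of $W^{2,p}$ into $C^1$ for $p>d$, we get $Gv_m^{(t)}\to g^{(t)}$ in $C^1$. The same holds at earlier times, which proves the assertion at time $t+1$.

Since $m\max\mathcal D\ge\mathcal J_m(\tilde f)\to\max\mathcal I$, Corollary 6 gives, for large $m$,
$$\max\mathcal D-\max_{t\le T}\mathcal D(\mathbf f^{(t)})\gtrsim\frac1m\sqrt{\frac{\log K}T},\qquad M=\frac{\sqrt{m-1}}m\max_{t\le T}\|Gv_m^{(t)}\|\lesssim\sqrt{\frac{\log K}m}.$$

It remains to bound $R$. By concavity and symmetry, it suffices to maximize $\mathcal D$ over symmetric tuples. The relations $h^{cc}\ge h$ and $h^{ccc}=h^c$ give $\mathcal J_m(h^{cc})\ge\mathcal J_m(h)$. As $\mathcal J_m$ is unchanged by additive constants, the Arzelà–Ascoli theorem provides a $\sqrt d$-Lipschitz maximizer $h$.

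The components $f_i=-h/(m-1)$ are $\sqrt d/(m-1)$-Lipschitz. Replacing them by $f_i^{cc}$ leaves each $f_i^c$ unchanged and can only lower $f_m$, so the tuple remains optimal. The replacement does not increase Lipschitz constants, because
$$f^c(y)=\min_{z\in\mathbb R^d}\{|z|^2/2-f(\Pi(y+z))\}.$$
Hence $R\le\sqrt{d/(m-1)}$, and $MR\lesssim m^{-1}\sqrt{\log K}$. ∎

### A.8 Proof of Theorem 9

Set $\sigma_T=\sigma$. For $t=T,\dots,1$, let $\sigma_{t-1}$ be the radius given by Lemma 12 for $n=|P|$ and $\sigma'=\sigma_t$. Take $r=\sigma_0$.

We show by induction that the pushforwards at time $t$ are bounded and supported in $P^{\sigma_t}$. At time zero they are the inputs. Suppose that the assertion holds before time $t\ge1$. By the gradient formula, all of $f_1^{(t)},\dots,f_m^{(t)}$ then lie in $\mathcal X$ and are harmonic off $P^{\sigma_{t-1}}$.

Lemma 1 shows that the new pushforwards are bounded. Since $r\le\sigma_t/2$, Lemma 12 gives $\Gamma_{f_i^{(t)}}(y)\subset P^{\sigma_t}$ for every $y\in P^r$. This completes the induction.

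Finally, fix $x\in\Omega\setminus P^\sigma$. Using $\sum_{i=1}^m\alpha_if_i^{(t)}(x)=0$ and then (4), we obtain, for $1\le t\le T$,
$$\mathcal D(\mathbf f^{(t)})=\sum_{i=1}^m\alpha_i\int\Big(f_i^{(t)}(x)+(f_i^{(t)})^c(y)\Big)\,d\mu_i(y)\le\frac{\sigma^2}8.$$
At $t=0$ the value is zero. ∎
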